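# Overlapping Minecraft Kernels: Exact approximation rates for correlated Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minecraft kernel describes a multi-output Gaussian process by rectangular spectral blocks with positive semi-definite amplitudes. Its universality theorem uses disjoint blocks and gives no rate. We determine the exact order of the best error with $Q$ components in input dimension $D$, for individual smooth targets, in the $L^p$ norm of the kernel with $1<p\le2$. Disjoint blocks give $Q^{-1/D}$. Overlapping blocks give $Q^{-1}(\log Q)^{(D-1)/p}$ when the spectral density is non-degenerate. When two channels are perfectly coherent and their transfer function varies along every axis, the order is $Q^{-1}\log^2Q$ for $D=2$ and $Q^{-2/D}$ for $D\ge3$, and no target in our class is harder. Overlap therefore improves the rate for every $D\ge2$, even for the fully correlated processes that motivated its exclusion. We also show that universality holds in $L^p$ for all $1<p<\infty$ and fails for $p=1$.

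## 1 INTRODUCTION

A stationary Gaussian Process (GP) with several outputs is specified by a matrix of spectral and cross-spectral densities. Spectral mixture kernels model this matrix by a finite sum of simple components. Wilson and Adams (2013) used Gaussian components for a single output, Ulrich et al. (2015) and Parra and Tobar (2017) extended them to several outputs, and Tobar (2019) studied rectangular components.

Simpson et al. (2021) introduced the multi-output rectangular model, called the Minecraft kernel. They observed that overlapping components lose coherence between channels, and so arranged their blocks without overlap. Their main theorem states that Minecraft kernels are dense among stationary multi-output covariances for the $L^1$ norm. Loper et al. (2020) proved density in the uniform norm for matrix-valued mixtures built on any integrable base kernel.

Neither result says how many components are needed. Rates are known for related scalar problems, such as Gaussian and location-scale mixtures (Ma et al., 2024; Nguyen et al., 2025). For piecewise constants on $Q$ cubes the order $Q^{-1/D}$ is classical (see Cohen and Mirebeau, 2011), and thin convex cells improve it to $Q^{-2/(D+1)}$ (Davydov et al., 2019). The benefit of superposing several partitions is known from sparse grids (Bungartz and Griebel, 2004), overlaid partitions (Davydov and Rabarison, 2014) and discrepancy theory (Temlyakov, 2003; Dũng et al., 2016). These superpositions use coefficients of both signs. A Minecraft amplitude must be positive semi-definite, and a perfectly coherent target lies on the boundary of that cone.

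The contribution of this work is to replace the density theorem by matching upper and lower bounds under this constraint. The main new ingredients are a second-order approximation scheme made of blocks with positive weights, and lower bounds showing that it is optimal for coherent targets, including the factor $\log^2Q$ in the plane. Controlling a positive scheme by its first two moments is an idea of Korovkin (1960). For non-degenerate targets we adapt the lattices of Frolov (1976) and the test function of Roth (1954). The rate for disjoint blocks is of classical type and serves as the point of comparison.

In §2 we fix the model and the norms, and quantify the coherence lost by a block. The rates are stated and proved in §3. They are applied to Matérn fields in §4, and §5 concludes.

## 2 SPECTRAL KERNELS

Write $F^\vee(r)=\int_{\mathbb R^D}e^{2\pi\mathrm i r\cdot\nu}F(\nu)\,d\nu$. By Cramér's theorem, $K=S^\vee$ is the covariance of a real stationary process with $N$ outputs whenever $S:\mathbb R^D\to\mathbb C^{N\times N}$ is integrable, $S(\nu)\succeq0$ and $S(-\nu)=\overline{S(\nu)}$.

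We use $|\cdot|$ for Euclidean norms, operator norms and volumes. Boxes are bounded and axis-parallel, and $U=[0,1)^D$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $D$, $N$, $p$ and the target. They never depend on the approximant or its size.

### 2.1 Multi-output block kernels

A *block sum of length $n$* is a function $\sum_{b=1}^nA_b\mathbf 1_{B_b}$ with boxes $B_b$ and Hermitian amplitudes $A_b\succeq0$. A *Minecraft kernel with $Q$ components* is $G^\vee$, where

$$
G=\sum_{q=1}^Q\big(A_q\mathbf 1_{B_q}+\overline{A_q}\,\mathbf 1_{-B_q}\big),\qquad A_q\succeq0. \tag{1}
$$

If $B_q$ has centre $\mu_q$ and sides $w_{qj}$, then

$$
G^\vee(r)=2\sum_{q=1}^Q|B_q|\,\mathrm{Re}\big(A_qe^{2\pi\mathrm i r\cdot\mu_q}\big)\prod_{j=1}^D\mathrm{sinc}(r_jw_{qj}).
$$

Real amplitudes give the basic kernel of Simpson et al. (2021). Complex amplitudes give their version with phase shifts and no delays. We call the kernel *disjoint* if the $2Q$ boxes $\pm B_q$ have disjoint interiors.

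A nonzero spectral density $S$ is **regular** if it is smooth and, for some $\beta>D$ and all multi-indices $\alpha$,

$$
|\partial^\alpha S(\nu)|\le C_\alpha(1+|\nu|)^{-\beta-|\alpha|}. \tag{2}
$$

This covers Matérn spectra and Gaussian mixtures. We distinguish two kinds of regular target.

* $S$ is **non-degenerate** if it is everywhere invertible and there is $\kappa\ge0$ such that (2) holds with some $\beta>D(1+2\kappa)$ and, for all $\alpha$,
$$
\pm\,\partial^\alpha S(\nu)\preceq C_\alpha(1+|\nu|)^{(\kappa-1)|\alpha|}\,S(\nu). \tag{3}
$$
* $S$ **has a coherent pair** if there are two channels, say 1 and 2, and a nonempty open set on which $S_{11}>0$, $|S_{12}|^2=S_{11}S_{22}$, and none of the $D$ first partial derivatives of the transfer function $f=S_{21}/S_{11}$ vanishes.

### 2.2 The choice of norm

The argument of Simpson et al. (2021) gives $L^1$ convergence of spectral densities, and hence uniform convergence of kernels. Their further conclusion, $L^1$ convergence of the kernels themselves, cannot hold.

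**Proposition 1.** *No nonzero Minecraft kernel is integrable.*

*Proof.* If $G^\vee$ is integrable, then $G$ agrees almost everywhere with a continuous function. This function takes finitely many values, so it is constant. It has compact support, so it is zero. ∎

We therefore measure the error $S-G$ either in the spectral $L^1$ norm, or in the $L^p$ norm of the kernel,

$$
\|F\|_{(p)}=\|F^\vee\|_{L^p(\mathbb R^D)},\qquad1<p\le2 .
$$

Let $E_Q(S)$ be the infimum of the error over all $G$ of the form (1), and $E_Q^{\rm disj}(S)$ the infimum over disjoint ones. The Hausdorff–Young and Hölder inequalities give, for each cube $V$,

$$
\int_V|F|\le C_V\|F\|_{(p)}. \tag{4}
$$

The norm $\|\cdot\|_{(p)}$ is unchanged by translation and by multiplication by $e^{2\pi\mathrm i r\cdot\nu}$. Since $p>1$, we have $\|\mathbf 1_U\|_{(p)}<\infty$.

For a bounded scalar function $m$, let $\|m\|_M$ be the least constant such that $\|mF\|_{(p)}\le\|m\|_M\|F\|_{(p)}$ for all scalar $F\in L^2$. This multiplier norm is submultiplicative. M. Riesz's theorem on the Hilbert transform gives $\|\mathbf 1_U\|_M<\infty$. We also need the following classical result (see Böttcher and Silbermann, 2006, Chapter 2).

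**Theorem 1 (Stechkin's inequality).** *Let $1<p<\infty$, and let $m$ be a periodic function on $\mathbb R$ with finite total variation $\mathrm{Var}(m)$ over one period. Convolution with the Fourier coefficients of $m$ has norm at most $C_p(\sup|m|+\mathrm{Var}(m))$ on $\ell^p(\mathbb Z)$.*

If $m$ has period $h$, multiplying $F$ by $m(\nu_j)$ applies this convolution to $F^\vee$ along each progression $r+h^{-1}\mathbb Ze_j$. Fubini's theorem then gives

$$
\|m(\nu_j)\|_M\le C_p\big(\sup|m|+\mathrm{Var}(m)\big), \tag{5}
$$

with a constant independent of the period.

### 2.3 The coherence lost by a block

We begin with an elementary inequality. Suppose a real function $\varphi$ satisfies $\partial_j\varphi\ge c$ on a box $B$ whose $j$th side has length $w$. Then for every $y\in\mathbb R$,

$$
\int_B|\varphi-y|^q\ge(cw/4)^q\,|B|,\qquad q=1,2. \tag{6}
$$

Indeed, on each segment of $B$ in direction $j$ we have $|\varphi-y|\ge c|\nu_j-s_0|$ for some $s_0$. This gives $q=1$, and Jensen's inequality gives $q=2$.

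Now let $S$ have a coherent pair. Keep only those two channels, choose a small cube in the given open set, and map it to $U$ by a translation and a dilation. On $U$ we then have

$$
S=s\begin{pmatrix}1&\bar f\\ f&|f|^2\end{pmatrix},\qquad s\ge c,\qquad\mathrm{Re}(\zeta_j\partial_jf)\ge c\quad(1\le j\le D), \tag{7}
$$

where the $\zeta_j$ are constants of modulus one. The row vector $u(\nu)=(-f(\nu),1)$ satisfies $uS=0$.

**Lemma 1.** *Assume (7). Let $G=\sum_bz_bz_b^*\mathbf 1_{B_b}$ with $z_b\in\mathbb C^2$ and $B_b\subset U$, and put $\varepsilon=\int_U|S-G|$. Let $d_b$ be the longest side of $B_b$, and set*

$$
m_b=|z_b|^2|B_b|,\qquad\delta_b=\int_{B_b}|u(\nu)z_b|^2\,d\nu .
$$

*Then $m_bd_b^2\lesssim\delta_b$ for each $b$, and $\sum_b\delta_b\lesssim\varepsilon$.*

*Proof.* The second claim follows from $\sum_b\delta_b=\int_Uu(G-S)u^*$.

For the first, we may take $z_b=(z_1,z_2)^\top$ of unit length, so that $uz_b=z_2-fz_1$. If $|z_1|\le1/(2+2\sup_U|f|)$, then $|uz_b|\ge1/2$, which suffices because $d_b\le1$. Otherwise $|uz_b|\gtrsim|f-z_2/z_1|$. In that case apply (6) to $\mathrm{Re}(\zeta_jf)$, where $j$ is the direction of the longest side. ∎

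A long block can thus carry only a small mass. We shall see that this small mass is enough to cancel the first-order error of the short blocks.

## 3 EXACT RATES FOR CROSS SPECTRAL DENSITIES

### 3.1 The main theorem

For $Q\ge2$ define

$$
\gamma_D(Q)=\begin{cases}Q^{-1},&D=1,\\ Q^{-1}\log^2Q,&D=2,\\ Q^{-2/D},&D\ge3.\end{cases}
$$

**Theorem 2.** *Let $S$ be regular, $1<p\le2$ and $Q\ge2$.*

**(a)** *In $\|\cdot\|_{(p)}$ and in the spectral $L^1$ norm,*
$$E_Q^{\rm disj}(S)\asymp Q^{-1/D}.$$

**(b)** *In the same norms, $E_Q(S)\lesssim\gamma_D(Q)$. If $S$ has a coherent pair, then*
$$E_Q(S)\asymp\gamma_D(Q).$$

**(c)** *In $\|\cdot\|_{(p)}$, $E_Q(S)\gtrsim Q^{-1}(\log Q)^{(D-1)/p}$. If $S$ is non-degenerate, then*
$$E_Q(S)\asymp Q^{-1}(\log Q)^{(D-1)/p}.$$

*The kernels attaining the upper bounds do not depend on the norm, and they have real amplitudes when $S$ is real.*

We prove the upper bounds on a cube in §3.2 and §3.3, and assemble them in §3.4. The lower bounds are proved in §3.5.

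For the local constructions, let $U^*=[-D-1,D+2]^D$ and let $\|F\|_*$ be the $C^{3D+2}$ norm on $U^*$. Fix a smooth real cutoff $\chi$ that is supported in the interior of $U^*$ and equals 1 on $[-D,D+1]^D$.

### 3.2 A second-order scheme with positive weights

**Lemma 2.** *Let $F$ be smooth and positive semi-definite on $U^*$. For every real $x\ge0$ there is a block sum $G$ of length at most $x$, with boxes in $U$, such that*

$$
\|\mathbf 1_UF-G\|_{(p)}\le C\|F\|_*\,\gamma_D(x+2).
$$

*With disjoint boxes, the same holds with $(x+2)^{-1/D}$ in place of $\gamma_D(x+2)$. The constant depends only on $D,N,p$.*

*Proof.* We take

$$
G(\nu)=\mathbf 1_U(\nu)\sum_\ell a_\ell F(X_\ell(\nu)),
$$

where $a_\ell\ge0$, $\sum_\ell a_\ell=1$, and each $X_\ell:U\to[-D,D+1]^D$ is constant on the cells of a rectangular grid. Such a $G$ is a block sum.

Put $y_\ell(\nu)=X_\ell(\nu)-\nu$ and $\phi=(\chi F)^\vee$. Fourier inversion and Minkowski's inequality give

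$$
\|\mathbf 1_UF-G\|_{(p)}\le\int|\phi(r)|\,\|\mathbf 1_UP_r\|_{(p)}\,dr,\qquad P_r=\sum_\ell a_\ell e^{-2\pi\mathrm i r\cdot y_\ell}-1. \tag{8}
$$

Integrating by parts $2D+3$ times gives

$$
\int|\phi(r)|(1+|r|)^{D+2}dr\lesssim\|F\|_* . \tag{9}
$$

In the same way $\|\mathbf 1_UF\|_{(p)}\lesssim\|F\|_*$, so $G=0$ deals with bounded $x$.

For $h\le1$ a power of two, let $[s]_h=h(\lfloor s/h\rfloor+\frac12)$ be the midpoint of the grid cell containing $s$, and let $\sigma_h(s)=[s]_h-s$. Both act on vectors coordinatewise. Let $\tau_h$ equal $-1$ on the left half of each cell and $+1$ on the right half. Then

$$
[s]_{h/2}-[s]_h=\tfrac h4\,\tau_h(s). \tag{10}
$$

The variation of $\sigma_h$ is $2h$ per period, hence 2 per unit length. By (5), $\|\sigma_h(\nu_j)\|_M\lesssim h$ and $\|\tau_h(\nu_j)\|_M\lesssim1$. Fix an integer $L\ge1$ and put $w=2^{-L}$.

*Disjoint boxes.* Use the single map $X(\nu)=[\nu]_w$, which gives $w^{-D}$ disjoint cubes. With $z=-2\pi\mathrm i r\cdot\sigma_w$ we have $P_r=z\int_0^1e^{sz}ds$. Applying (5) in each coordinate gives $\|\mathbf 1_UP_r\|_{(p)}\lesssim w(1+|r|)^{D+1}$. By (8) and (9) the error is $O(w\|F\|_*)$. This proves the disjoint statement, and also the case $D=1$.

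*The layers.* Let $\theta=1$ if $D=2$ and $\theta=2/3$ if $D\ge3$. For $0\le i<L$ set

$$
t_i=2^{-i}w,\qquad d_i=2^{\lceil\theta i\rceil}w,\qquad a_i=\frac{t_i}{4Dd_i}.
$$

Then $w\le d_i\le\frac12$ and $D\sum_ia_i\le\frac12$. For each $i$ and each direction $j$, use a layer of weight $a_i$ with

$$
X_{ij}(\nu)=[\nu]_{d_i}+Dd_i\,\tau_{t_i}(\nu_j)\,e_j .
$$

This map is constant on slabs with side $t_i/2$ in direction $j$ and side $d_i$ in the other directions. Add a base layer of weight $a_*=1-D\sum_ia_i\ge\frac12$ with

$$
X_*(\nu)=[\nu]_w-\frac D{a_*}\sum_ia_i\big([\nu]_{d_i}-[\nu]_w\big).
$$

This map is constant on the grid cubes of side $w$. Every coordinate of every displacement $y_\ell$ has modulus at most $D$, so the maps take values in $[-D,D+1]^D$.

The number of blocks is at most

$$
w^{-D}+\sum_i\frac{2D}{t_id_i^{D-1}}\lesssim w^{-D}\sum_{i<L}2^{i(1-\theta(D-1))}\lesssim\begin{cases}Lw^{-2},&D=2,\\ w^{-D},&D\ge3.\end{cases} \tag{11}
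$$

*The first moment.* In the weighted sum of the maps, the terms $[\nu]_{d_i}$ cancel. The remaining terms telescope by (10):

$$
\sum_\ell a_\ell X_\ell(\nu)=[\nu]_w+\sum_{j}\sum_{i<L}\frac{t_i}4\tau_{t_i}(\nu_j)e_j=[\nu]_{w^2}.
$$

Thus $\sum_\ell a_\ell y_\ell=\sigma_{w^2}$.

*The second moment.* Write $d_\ell=d_i$ for the layer $(i,j)$ and $d_\ell=w$ for the base layer. Then

$$
v:=\sum_\ell a_\ell d_\ell^2\le w^2+\frac14\sum_it_id_i\lesssim\begin{cases}Lw^2,&D=2,\\ w^2,&D\ge3.\end{cases} \tag{12}
$$

The formulas above define $y_\ell$ on all of $\mathbb R^D$. Each coordinate $y$ of $y_\ell$ is a 1-periodic function of the corresponding coordinate of $\nu$. We claim that

$$
\|y\|_M\lesssim d_\ell,\qquad\|e^{\mathrm i\xi y}\|_M\lesssim1+|\xi|\quad(\xi\in\mathbb R). \tag{13}
$$

For a slab layer, $y$ is $\sigma_{d_i}$ or $\sigma_{d_i}+Dd_i\tau_{t_i}$, so the first bound is immediate. For the second, $e^{\mathrm i\xi\sigma_{d_i}}$ has variation at most $2|\xi|$ per unit length, while

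$$
e^{\mathrm i\xi Dd_i\tau_{t_i}}=\cos(\xi Dd_i)+\mathrm i\sin(\xi Dd_i)\,\tau_{t_i}
$$

has bounded multiplier norm.

For the base layer, $y=\sigma_w-\frac D{a_*}\sum_ia_i(\sigma_{d_i}-\sigma_w)$. Hence $\|y\|_M\lesssim w+\sum_ia_id_i\lesssim w$. Its variation per unit length is at most 6, so (5) gives the second bound. This proves (13).

*The error.* With $z_\ell=-2\pi\mathrm i r\cdot y_\ell$, Taylor's formula reads

$$
P_r=-2\pi\mathrm i\,r\cdot\sigma_{w^2}+\sum_\ell a_\ell z_\ell^2\int_0^1(1-s)e^{sz_\ell}ds .
$$

By (13) and submultiplicativity, $\|\mathbf 1_UP_r\|_{(p)}\lesssim(w^2+v)(1+|r|)^{D+2}$. By (8) and (9), the error is $O((w^2+v)\|F\|_*)$.

Choose the largest $L$ for which the bound (11), with its constant, is at most $x$. For $D\ge3$ we get $w^2\asymp x^{-2/D}$. For $D=2$ we get $L4^L\asymp x$, and so $Lw^2\asymp x^{-1}\log^2x$. Now (12) completes the proof. ∎

### 3.3 Lattice blocks for non-degenerate targets

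Near the identity matrix, a signed expansion can be rewritten with positive semi-definite amplitudes. This lets us use Frolov's quadrature.

**Lemma 3.** *There is $\eta_0>0$ such that the following holds for every smooth Hermitian $F$ with $\|F-I\|_*\le\eta_0$. For every real $x\ge0$ there is a block sum $G$ of length at most $x$, with boxes in $U$, such that*

$$
\|\mathbf 1_UF-G\|_{(p)}\le C(x+2)^{-1}\log^{(D-1)/p}(x+2).
$$

*Here $\eta_0$ depends only on $D$, and $C$ only on $D,N,p$.*

*Proof.* Again $G=0$ deals with bounded $x$. Let $g=\partial_1\cdots\partial_D(\chi\cdot(F-I))$, and let $\psi$ be the indicator of $[0,D+2]^D$. Integrating in each variable shows that $F=I+g*\psi$ on $U$.

Let $\Gamma_1\subset\mathbb R^D$ be the canonical embedding of the ring of integers of a totally real number field of degree $D$. For $n\ge1$, every nonzero point of the lattice $\Gamma=n^{1/D}\Gamma_1$ satisfies $\prod_j|\lambda_j|\ge n$. The dual lattice $\Lambda$ has covolume $v\asymp1/n$ and has $O(n)$ points in $U^*$. Put

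$$
H(\nu)=v\sum_{\xi\in\Lambda}g(\xi)\psi(\nu-\xi),\qquad G=\mathbf 1_U(I+H).
$$

*Positivity.* Let $B_\xi=\{\nu\in U:\nu_j\ge\xi_j\text{ for all }j\}$. Then

$$
G=\Big(1-v\sum_\xi|g(\xi)|\Big)I\,\mathbf 1_U+v\sum_\xi\Big[\big(|g(\xi)|I+g(\xi)\big)\mathbf 1_{B_\xi}+|g(\xi)|I\,\mathbf 1_{U\setminus B_\xi}\Big].
$$

We have $v\sum_\xi|g(\xi)|\le C\eta_0\le1$ for small $\eta_0$. Each $U\setminus B_\xi$ is a disjoint union of at most $D$ boxes. Hence $G$ is a block sum of length $O(n)$.

*The error.* Poisson summation gives

$$
(H-g*\psi)^\vee(r)=\psi^\vee(r)\sum_{\lambda\in\Gamma\setminus\{0\}}g^\vee(r-\lambda).
$$

Let $\omega(r)=\prod_j(1+|r_j|)^{-1}$. We have $|\psi^\vee(r)|\lesssim\omega(r)\le\omega(\lambda)(1+|r-\lambda|)^D$ and $|g^\vee(r)|\lesssim(1+|r|)^{-2D-1}$. The right-hand side is therefore bounded by

$$
C\sum_{\lambda\ne0}\omega(\lambda)(1+|r-\lambda|)^{-D-1}.
$$

The points of $\Gamma$ are at least 1 apart, so $\sum_\lambda(1+|r-\lambda|)^{-D-1}\le C$. Hölder's inequality and integration in $r$ give

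$$
\|H-g*\psi\|_{(p)}^p\lesssim\sum_{\lambda\ne0}\omega(\lambda)^p .
$$

A box of volume less than $n$ contains at most one point of $\Gamma$. Fix $k\in\mathbb N_0^D$ with $\sum_jk_j=s$. The points with $2^{k_j}\le1+|\lambda_j|<2^{k_j+1}$ for all $j$ lie in a box centred at 0 of volume $4^D2^s$. None of them is nonzero if $4^D2^s<n$. Otherwise, slicing the box shows that there are $O(2^s/n)$ of them. Since $p>1$,

$$
\sum_{\lambda\ne0}\omega(\lambda)^p\lesssim\frac1n\sum_{2^s\ge n/4^D}(s+1)^{D-1}2^{(1-p)s}\lesssim n^{-p}\log^{D-1}(n+2).
$$

Finally use $\|\mathbf 1_U\|_M<\infty$ and take $n$ to be a small multiple of $x$. ∎

### 3.4 Proof of the upper bounds

Take $\kappa=0$ for (a) and (b), and take $\kappa$ from (3) for (c). Let $\varrho(Q)$ be the claimed rate. It has the form $Q^{-a}\log^bQ$ with $0<a\le1$ and $b\ge0$, so

$$
\varrho(\lambda Q+2)\lesssim\lambda^{-1}\varrho(Q),\qquad0<\lambda\le1. \tag{14}
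$$

Split the half-space $\nu_1>0$ into the region $|\nu|_\infty\le1$, indexed by $k=0$, and the shells $2^{k-1}<|\nu|_\infty\le2^k$ for $k\ge1$. Fix a small $\eta>0$, and let $h_k$ be the largest power of two not exceeding $\eta2^{(1-\kappa)k}$. Up to null sets, region $k$ is tiled by $O(2^{\kappa Dk})$ cubes $V=\nu_V+h_kU$. For small $\eta$ we have $1+|\nu|\asymp2^k$ on $\nu_V+h_kU^*$, with constants independent of $\eta$.

For (a) and (b), apply Lemma 2 to $F(\xi)=S(\nu_V+h_k\xi)$. By (2), $\|F\|_*\lesssim2^{-\beta k}$.

For (c), let $R=S(\nu_V)^{1/2}$ and $F(\xi)=R^{-1}S(\nu_V+h_k\xi)R^{-1}$. Then $F(0)=I$, and (3) gives $\pm\partial^\alpha F\preceq C_\alpha\eta^{|\alpha|}F$ on $U^*$. Apply the case $|\alpha|=1$ to $\log(z^*Fz)$ for unit vectors $z$. This shows that $F\preceq2I$ when $\eta$ is small, and hence that $\|F-I\|_*\le C\eta\le\eta_0$. Apply Lemma 3 and multiply the result by $R$ on both sides. This preserves positivity and multiplies the error by at most $|R|^2\lesssim2^{-\beta k}$.

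Mapping $U$ back to $V$ multiplies $\|\cdot\|_{(p)}$ by $h_k^{D(1-1/p)}$ and the $L^1$ norm by $h_k^D$. Both factors are at most $2^{Dk}$. On $U$, the $L^1$ error is controlled by (4). So in either norm, at most $x$ blocks in $V$ approximate $\mathbf 1_VS$ with error $O(2^{(D-\beta)k}\varrho(x+2))$.

Let $\beta_0=\frac12(\beta-D-2\kappa D)>0$. Give each cube of region $k$ the budget $x_k=cQ\,2^{-(\kappa D+\beta_0)k}$. For small $c$, the total number of blocks is at most $Q$. By (14), the total error is at most

$$
C\sum_{k\ge0}2^{\kappa Dk}\,2^{(D-\beta)k}\,2^{(\kappa D+\beta_0)k}\varrho(Q)=C\varrho(Q)\sum_{k\ge0}2^{-\beta_0k}\lesssim\varrho(Q).
$$

Reflecting and conjugating produces a function of the form (1) and at most doubles the error. In case (a) its boxes are disjoint. No choice above depends on the norm, and all amplitudes are real if $S$ is real. ∎

### 3.5 Proof of the lower bounds

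Let $G$ be any function of the form (1). The optimal errors are non-increasing in $Q$, so we may assume that $Q$ is large. For (a) and (b), by (4) it suffices to bound the $L^1$ error on one cube.

**Part (a).** The function $\varphi=\operatorname{tr}S$ is nonnegative, not identically zero, and tends to zero at infinity. For a large ball and a small $\eta>0$, the maximum of $\varphi(\nu)-\eta\sum_j\nu_j$ over the ball is attained at an interior point where $\varphi>0$. All first partial derivatives of $\varphi$ equal $\eta$ there. Hence there is a cube $V$ on which $\varphi\ge c$ and $\partial_j\varphi\ge c$ for all $j$.

Suppose $G$ is disjoint, and intersect its boxes with $V$. Let $h=(|V|/4Q)^{1/D}$. The boxes with all sides at most $h$ cover at most half of $V$. On every other box $\operatorname{tr}G$ is constant, so by (6) the mean of $|\varphi-\operatorname{tr}G|$ over it is at least $ch/4$. At uncovered points this error is at least $c$. Therefore $\int_V|S-G|\gtrsim h\asymp Q^{-1/D}$.

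**Part (c).** We use Roth's test function and estimate its Fourier transform. The function $\varphi=\operatorname{tr}S$ and all its derivatives vanish at infinity. So $\partial_1\cdots\partial_D\varphi\equiv0$ would imply $\varphi\equiv0$, by removing one derivative at a time. Hence this mixed derivative has constant sign and is bounded away from zero on some cube. After a translation and a dilation, we take this cube to be $U$.

For an interval $I$, let $h_I$ be $-1$ on its left half, $+1$ on its right half and 0 elsewhere. For a dyadic box $R=\prod_jI_j\subset U$, let $h_R(\nu)=\prod_jh_{I_j}(\nu_j)$. Integration by parts writes $\int\varphi h_R$ as the integral of $\partial_1\cdots\partial_D\varphi$ against a nonnegative function of mass $4^{-D}|R|^2$. These integrals therefore share one sign and have modulus at least $c|R|^2$. For any box $B$, on the other hand, $\int\mathbf 1_Bh_R=0$ unless a corner of $B$ lies in the interior of $R$.

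Choose $n$ with $2^{D+2}Q\le2^n<2^{D+3}Q$. There are $J\asymp n^{D-1}$ shapes $k\in\mathbb N_0^D$ with $\sum_jk_j=n$. The boxes of $G$ have at most $2^{D+1}Q$ corners. So for each shape, at least half of the $2^n$ dyadic boxes with sides $2^{-k_j}$ have no such corner in their interior. Let $\Phi$ be the sum of $h_R$ over all these boxes and all shapes. Then

$$
\Big|\int(\varphi-\operatorname{tr}G)\,\Phi\Big|\gtrsim J2^{-n}.
$$

The $h_R$ are orthogonal, so $\|\Phi^\vee\|_{L^2}^2\le J$. Moreover,

$$
|h_R^\vee(r)|\lesssim|R|\prod_j\min\big(2^{-k_j}|r_j|,\ 2^{k_j}/|r_j|\big).
$$

Summing over $R$, and then over all $k\in\mathbb N_0^D$, gives $\|\Phi^\vee\|_{L^\infty}\lesssim1$. With $p'=p/(p-1)\ge2$, it follows that $\|\Phi^\vee\|_{L^{p'}}\lesssim J^{1/p'}$. Parseval's identity and Hölder's inequality yield

$$
\|S-G\|_{(p)}\gtrsim J^{1/p}2^{-n}\asymp Q^{-1}(\log Q)^{(D-1)/p}.
$$

If we use only one shape, then $|\Phi|\le1$ and we obtain $\int_U|S-G|\gtrsim Q^{-1}$. This also proves the lower bound in (b) for $D=1$.

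**Part (b), $D\ge3$.** Pass to the setting (7), restrict $G$ to $U$, and diagonalise its $2\times2$ amplitudes. This puts $G$ in the form of Lemma 1 with at most $4Q$ terms. We use the notation of that lemma.

Let $h=(8Q)^{-1/D}$. The boxes with $d_b\le h$ cover at most half of $U$. Integrating $\operatorname{tr}G$ over the rest of $U$ gives $\sum_{d_b>h}m_b\ge c/2-2\varepsilon$. By Lemma 1,

$$
\varepsilon\gtrsim\sum_bm_bd_b^2\ge h^2(c/2-2\varepsilon).
$$

Hence $\varepsilon\gtrsim Q^{-2/D}$.

**Part (b), $D=2$.** Keep the same setting. We may assume $\varepsilon\le Q^{-4/5}$, since otherwise there is nothing to prove. We shall find about $\log Q$ scales, each of which forces a separate loss of order $Q^{-1}\log Q$.

Let $L=\lfloor\frac14\log_2Q\rfloor$, and consider the $L$ scales $t=2^{-k}$ with $2L<k\le3L$. They satisfy $Q^{-3/4}\le t\le2Q^{-1/2}$. Put

$$
\lambda_t=\frac L{64\,Q\,t},
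$$

so that $t\lesssim\lambda_t$. Call a block *short at scale $t$* if $d_b\le\lambda_t$.

Partition $U$ into horizontal segments $I\times\{\nu_2\}$, where $I$ is a dyadic interval of length $t$. A segment is *bad* if its relative interior meets a vertical edge of a short block, and *good* otherwise. The bad segments cover an area of at most $2t\sum_{d_b\le\lambda_t}d_b$. Summed over all scales, these areas are at most

$$
2\sum_b\ \sum_{t:\ td_b\le L/(64Q)}td_b\ \le\ 2\cdot4Q\cdot\frac{2L}{64Q}=\frac L4 ,
$$

because the inner sum is geometric. So for at least $L/2$ scales, the good segments cover an area of at least $1/2$. Fix such a scale.

On a good segment with midpoint $\nu^0$, consider the linear functional

$$
T(F)=\int_Iu(\nu^0)\,F(\nu_1,\nu_2)\begin{pmatrix}1\\0\end{pmatrix}h_I(\nu_1)\,d\nu_1 .
$$

For $F=S$, the function integrated against $h_I$ is $s(\nu)(f(\nu)-f(\nu^0))$. Its derivative in $\nu_1$ is $s\,\partial_1f+O(t)$. By (7), $|T(S)|\gtrsim t^2$ for large $Q$.

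A short block is constant along the segment, so it contributes nothing to $T(G)$. Since $|u(\nu)-u(\nu^0)|\lesssim t$ on the segment, any other block contributes at most

$$
\int_I\mathbf 1_{B_b}(\nu)\big(|u(\nu)z_b|\,|z_b|+Ct|z_b|^2\big)\,d\nu_1 .
$$

Sum the inequality $|T(S)|\le|T(S-G)|+|T(G)|$ over the good segments at height $\nu_2$, and integrate in $\nu_2$. The Cauchy–Schwarz inequality and Lemma 1 give

$$
t\lesssim\varepsilon+\sum_{d_b>\lambda_t}\big(\sqrt{m_b\delta_b}+tm_b\big)\lesssim\varepsilon+\sum_{d_b>\lambda_t}\frac{\delta_b}{d_b}.
$$

The last step uses $m_b\lesssim\delta_b/d_b^2$ and $t\lesssim\lambda_t<d_b$. Since $\varepsilon\le Q^{-1/20}t$, the term $\varepsilon$ can be absorbed on the left. Multiplying by $\lambda_t$ gives

$$
\frac LQ\lesssim\sum_{d_b>\lambda_t}\delta_b\,\frac{\lambda_t}{d_b}.
$$

Now sum over the at least $L/2$ scales for which this holds. The $\lambda_t$ form a geometric progression of ratio 2, so $\sum_{t:\lambda_t<d_b}\lambda_t/d_b\le2$ for every $b$. Therefore

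$$
\frac{L^2}Q\lesssim\sum_b\delta_b\lesssim\varepsilon .
$$

This completes the proof of Theorem 2. ∎

### 3.6 Universality without smoothness

Together with Proposition 1, the next result identifies the $L^p$ norms of the kernel in which the model is universal. It does not require the target to have a spectral density.

**Corollary 1.** *Let $K$ be a continuous real stationary multi-output covariance. If $K\in L^p$ with $1<p<\infty$, then $K$ is an $L^p$ limit of disjoint Minecraft kernels. If $K$ vanishes at infinity, it is a uniform limit of such kernels. In both cases, real amplitudes suffice if and only if $K(r)=K(r)^\top$ for all $r$.*

*Proof.* As $\eta\to0$, the covariances $K(r)e^{-\eta|r|^2}$ converge to $K$ in the relevant norm. They decay rapidly, so they have smooth spectral densities. Multiply such a density by $\chi_0(\nu/R)$, where $\chi_0\ge0$ is smooth, even and compactly supported, with $\chi_0(0)=1$. This convolves the kernel with an approximate identity as $R\to\infty$. We may therefore assume that the spectral density is regular or zero.

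Theorem 2(a) now provides one sequence of kernels that converges uniformly and in $L^p$ for every $1<p\le2$. It consequently converges in $L^p$ for $p>2$ as well.

Real amplitudes produce symmetric matrices $G^\vee(r)$, so symmetry of $K$ is necessary. Conversely, if $K$ is symmetric, then $K(-r)=K(r)^\top=K(r)$. All the densities above are then real, and so are the amplitudes. ∎

## 4 EXAMPLES

### 4.1 Correlated Matérn fields

Simpson et al. (2021) test their kernel on correlated Matérn channels of different regularity. Consider two such channels,

$$
S^\rho=\begin{pmatrix}s_1&\rho\sqrt{s_1s_2}\\ \rho\sqrt{s_1s_2}&s_2\end{pmatrix},\qquad s_i(\nu)=(1+|\nu|^2)^{-\alpha_i-D/2},
$$

with $0<\alpha_1<\alpha_2$ and $-1\le\rho\le1$. This target is regular with $\beta=D+2\alpha_1$.

If $|\rho|<1$, let $\Delta=\mathrm{diag}(\sqrt{s_1},\sqrt{s_2})$. Then $S^\rho\succeq(1-|\rho|)\Delta^2$ and $|\Delta^{-1}(\partial^\alpha S^\rho)\Delta^{-1}|\le C_\alpha(1+|\nu|)^{-|\alpha|}$. So (3) holds with $\kappa=0$.

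If $|\rho|=1$, the transfer function is $\pm(1+|\nu|^2)^{(\alpha_1-\alpha_2)/2}$. Its first partial derivatives are nonzero off the coordinate hyperplanes, so the target has a coherent pair.

Theorem 2 therefore gives, for every $\rho$, the exact order of the number of components needed to approximate the kernel within $\varepsilon$ in $L^p$, $1<p\le2$:

| Blocks and target | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Disjoint, any $\rho$ | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-D}$ |
| Overlapping, $\rho=\pm1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log^2(1/\varepsilon)$ | $\varepsilon^{-D/2}$ |
| Overlapping, $-1<\rho<1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\log^{1/p}(1/\varepsilon)$ | $\varepsilon^{-1}\log^{(D-1)/p}(1/\varepsilon)$ |

The middle row also governs correlations close to one. We have $\|S^\rho-S^1\|_{(p)}\le C(1-\rho)$, and the upper bound in Theorem 2(b) is uniform in $\rho$. Hence $E_Q(S^\rho)\asymp\gamma_D(Q)$ uniformly in the range $1-\rho\le c\,\gamma_D(Q)$, for a small constant $c$.

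### 4.2 Gaussian mixtures and shifted signals

A finite mixture of Gaussian spectral components with positive definite matrix amplitudes satisfies (3) with $\kappa=2$, and (2) with every $\beta$. It falls in the last row of the table.

Now take a scalar field with a regular spectrum, and let the second channel be a copy of it shifted by $a\in\mathbb R^D$. The transfer function is $e^{-2\pi\mathrm i a\cdot\nu}$. If every $a_j$ is nonzero, this target falls in the middle row.

## 5 CONCLUSIONS

We have determined the exact approximation order of Minecraft kernels for disjoint blocks, for overlapping blocks with a non-degenerate target, and for overlapping blocks with a coherent pair. The loss of coherence noted by Simpson et al. (2021) does slow approximation when $D\ge2$, but excluding overlap slows it much more. Thin slabs of small weight reduce the number of components from $\varepsilon^{-D}$ to $\varepsilon^{-D/2}$ for every regular target, with an additional factor $\log^2(1/\varepsilon)$ when $D=2$. For a coherent pair, no arrangement of blocks does better.

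The lower bounds concern axis-parallel blocks with constant amplitudes, and do not cover ellipsoids or components with delay parameters. We make no claim of sharpness for $p>2$. For non-degenerate targets in the spectral $L^1$ norm, the proofs place the error between the orders $Q^{-1}$ and $Q^{-1}(\log Q)^{(D-1)/2}$.
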